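# Random entangled states can be converted almost optimally with one bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob share a Haar-random pure state in $\mathbb C^n\otimes\mathbb C^m$, and wish to turn it into a second, independent one using local operations and classical communication (LOCC). Jain, Kwan and Michelen proved Nielsen's conjecture that in high dimension this can almost never be done exactly. We ask how close Alice and Bob can get, and how much they need to communicate to get there.

We prove that if $m\ge n\to\infty$, the optimal infidelity, multiplied by $nm$, converges in distribution to an explicit positive random variable that does not depend on $m/n$. Moreover, with high probability a *single bit* of communication attains this optimum up to a factor $1+o(1)$. Without communication, the infidelity is larger by at least a factor of order $\log n$.

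We also consider exact conversion when $m/n\to c\in(1,\infty)$. If Bob's side of the initial state has between $n^{1/3}\log^2n$ and $o(n)$ extra dimensions, then with high probability exact conversion is possible with one bit. The exponent $1/3$ cannot be lowered, even with unlimited communication.

## 1. Introduction

Suppose that Alice and Bob, in separate laboratories, share a pure state $|\psi\rangle\in\mathbb C^n\otimes\mathbb C^m$, where $m\ge n$. They would prefer to share a different state $|\phi\rangle$. They know both states, may perform any operations on their own subsystems, and may exchange classical messages.

What they can achieve depends only on the *Schmidt vectors* $x$ and $y$ of $|\psi\rangle$ and $|\phi\rangle$, which list the eigenvalues of Alice's reduced states in decreasing order. By Nielsen's theorem [Nie99], exact conversion is possible if and only if $y$ *majorises* $x$, meaning that $x_1+\dots+x_k\le y_1+\dots+y_k$ for all $k$. We write this as $x\prec y$.

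Nielsen conjectured that for independent Haar-random states, $\mathbb P[x\prec y]\to0$ as the dimensions grow. This was proved by Jain, Kwan and Michelen [JKM24]. Confirming a prediction of Cunden, Facchi, Florio and Gramegna [CFFG20], they also showed that if $m/n\to c\ne1$, there is typically a protocol that succeeds with probability $1-o(1)$. So two random states are incomparable, but only narrowly.

These results treat communication as free. Any feasible conversion can be carried out with $O(\log n)$ bits (see [JS01, HL04]). In general no dimension-free bound is possible, even if a small error is allowed, as Harrow and Lo [HL04] and Hayden and Winter [HW03] showed for entanglement dilution. Daftuar and Hayden [DH05] connected limited communication with Horn's problem on sums of Hermitian matrices, and Viesti and Streltsov [VS26] recently determined the cost of exact conversion when an unrestricted catalyst is available. It does not seem to have been asked how much communication is useful for a *typical* pair of states. We show that, to leading order, all the benefit comes from the first bit.

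**Definition.** The *fidelity* of a protocol with output state $\varrho$ is $\langle\phi|\varrho|\phi\rangle$. Let $F_\infty$ be the supremum of the fidelity over all LOCC protocols with input $|\psi\rangle$. Let $F_1$ be the supremum over protocols whose only communication is one bit from Alice to Bob, and $F_0$ the supremum over protocols with no communication. Shared randomness is allowed; postselection and additional entanglement are not.

To describe the limit law, let $\sigma(dt)=\frac2\pi\sqrt{1-t^2}\,dt$ be the semicircle law on $[-1,1]$. Its orthonormal polynomials are the Chebyshev polynomials $U_0,U_1,\dots$ of the second kind. Let $\zeta_2,\zeta_3,\dots$ be independent standard real Gaussians, and define a random function $H$ on $[0,1]$ by
$$H\big(\sigma([t,1])\big)=\sum_{k\ge2}\frac{\zeta_k}{\sqrt{2k}}\int_t^1U_{k-1}\,d\sigma. \tag{1.1}$$
The integrals are $O(1/k)$, so the series converges uniformly almost surely, and $H(0)=H(1)=0$. For continuous $f:[0,1]\to\mathbb R$, let $\hat f$ be the least concave majorant of $f$, and let
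$$\mathcal E(f)=\int_0^1\hat f'(p)^2\,dp.$$

**Theorem 1.1.** *Let $|\psi\rangle,|\phi\rangle\in\mathbb C^n\otimes\mathbb C^m$ be independent Haar-random states, where $m\ge n\to\infty$. Then $0<\mathcal E(H)<\infty$ almost surely,*
$$nm\,(1-F_\infty)\overset d\to\mathcal E(H),\qquad\text{and}\qquad\frac{1-F_1}{1-F_\infty}\to1\ \text{ in probability}.$$

There is no assumption on the ratio $m/n$ beyond $m\ge n$. Nielsen's conjecture says that $F_\infty<1$ with high probability, so Theorem 1.1 strengthens the main theorem of [JKM24] by finding how far a typical pair is from being convertible.

*Remark.* We do not claim that $F_1=F_\infty$ exactly. Our protocol gives up a negligible amount of fidelity near the edges of the spectrum.

### 1.1. Conversion without communication

Theorem 1.1 would be unremarkable if communication were simply useless for random states. Our second result shows that it is not.

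**Theorem 1.2.** *There is an absolute constant $c_0>0$ such that, in the setting of Theorem 1.1,*
$$\mathbb P\Big[1-F_0\ge\frac{c_0\log n}{nm}\Big]\to1.$$

*Remark.* When $m/n\to c\in(1,\infty)$, this is the correct order of magnitude. Dallaporta's Wasserstein estimate for Wishart spectra [Dal15] implies that local unitaries attain it.

### 1.2. Exact conversion with extra dimensions

Instead of tolerating an error, Alice and Bob could start from a slightly larger random state. We determine the number of extra dimensions needed, up to a logarithmic factor. Once again, one bit suffices.

**Theorem 1.3.** *Let $|\psi\rangle\in\mathbb C^n\otimes\mathbb C^{m'}$ and $|\phi\rangle\in\mathbb C^n\otimes\mathbb C^m$ be independent Haar-random states, where $m'\ge m$, $n\to\infty$ and $m/n\to c\in(1,\infty)$.*

1. *If $n^{1/3}\log^2n\le m'-m=o(n)$, then with probability $1-o(1)$ the state $|\psi\rangle$ can be converted exactly to $|\phi\rangle$ using one bit.*
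2. *If $m'-m=O(n^{1/3})$, then with probability bounded away from zero no LOCC protocol converts $|\psi\rangle$ exactly to $|\phi\rangle$.*

### 1.3. Discussion of proof ideas

After rescaling, $x-y$ behaves like a log-correlated noise. Each of about $\log n$ scales contributes equally to the distance between the two states, which explains Theorem 1.2. Majorisation only sees the *partial sums* of this noise, in which the fine scales cancel. We prove that the partial sums converge to $H$, with enough regularity to pass to the limit in $\mathcal E$. The concave majorant reflects the optimal protocol of Vidal, Jonathan and Nielsen [VJN00].

The main task is to remove the noise at every fine scale with just one two-outcome measurement. This amounts to writing one matrix as the average of two matrices with a prescribed spectrum, which is governed by Horn's inequalities. Majorisation accounts for only $n-1$ of these. We show that for well-spread spectra, an inequality which differs from a majorisation inequality in $d$ indices gains slack proportional to $d^2$, while the noise costs only an amount proportional to $d$. So a small margin in Nielsen's inequalities implies all of Horn's. Eigenvalue rigidity makes this margin cheap to arrange.

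Throughout, $f\lesssim g$ means $f=O(g)$. Except in Section 4, all estimates are uniform in $m\ge n$. An event holds *with overwhelming probability* if its complement has probability $O(n^{-D})$ for every fixed $D$.

## 2. Proof of the one-bit theorem

In this section we prove Theorem 1.1, using some random matrix estimates whose proofs are deferred to Section 5 and the appendix.

### 2.1. One-bit protocols and Horn's inequalities

For $x,z\in\mathbb R^N$, write $x\trianglelefteq z$ if $\operatorname{diag}(x)$ is the average of two Hermitian matrices that both have spectrum $z$. This relation is preserved by reordering either vector, by applying one affine map to all entries of both vectors, and by concatenation. The following fact is standard.

**Fact 2.1.** *Let $x\trianglelefteq z$ be probability vectors with positive entries. Then a state with Schmidt vector $x$ can be converted exactly, using one bit, to any state whose Schmidt vector is a reordering of $z$.*

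*Proof.* Write $X=\operatorname{diag}(x)=(M_1+M_2)/2$. In its Schmidt bases, the initial state has coefficient matrix $X^{1/2}$. Alice measures with Kraus operators $(M_j/2)^{1/2}X^{-1/2}$ and sends $j$ to Bob. The new coefficient matrix $M_j^{1/2}$ has squared singular values $z$, so local unitaries finish the conversion. ∎

For $I=\{i_1<\dots<i_k\}$, let $\operatorname{wt}(I)=\sum_r(i_r-r)$, and for a vector $v$ let $v(I)=\sum_{i\in I}v_i$. We need the following consequence of the solution of Horn's problem by Klyachko [Kly98] and Knutson and Tao [KT99]; see also [Ful00].

**Theorem 2.2.** *Let $x,z\in\mathbb R^N$ be nonincreasing, with equal sums. Then $x\trianglelefteq z$ provided that*
$$x(K)\le\tfrac12\big(z(I)+z(J)\big)$$
*for all $I,J,K\subseteq[N]$ of a common size $k<N$ such that*
$$\operatorname{wt}(I)+\operatorname{wt}(J)=\operatorname{wt}(K),\qquad i_r,j_r\le k_r\ \text{ for all }r. \tag{2.1}$$

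Indeed, the necessary and sufficient inequalities are indexed by the triples with a nonzero Littlewood–Richardson coefficient, and every such triple satisfies (2.1). The next lemma is our key deterministic observation.

**Lemma 2.3.** *Let $x,z\in\mathbb R^N$ be nonincreasing, with equal sums. Suppose that $\gamma,e\in\mathbb R^N$ and $\delta,\eta>0$ satisfy*
$$\gamma_i-\gamma_{i+1}\ge\delta,\qquad e_i-e_{i+1}\le\delta/2,\qquad\|x-\gamma\|_\infty\le\eta,\qquad\|z-\gamma-e\|_\infty\le\eta.$$
*If $z([k])-x([k])\ge4\eta\min(k,\,N-k,\,4\eta/\delta)$ for all $k$, then $x\trianglelefteq z$.*

*Proof.* Take $I,J,K$ as in (2.1), and write $W_v(I)=v([k])-v(I)$. Then
$$\tfrac12\big(z(I)+z(J)\big)-x(K)=z([k])-x([k])+W_x(K)-\tfrac12\big(W_z(I)+W_z(J)\big). \tag{2.2}$$
Let $d=|K\setminus[k]|$, so that $d\le\min(k,N-k)$ and $\operatorname{wt}(K)\ge d^2$. By (2.1), each of $I,J$ has at most $d$ elements outside $[k]$. Hence replacing $W_x$ by $W_\gamma$ and $W_z$ by $W_\gamma+W_e$ changes (2.2) by at most $4\eta d$. Next,
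$$W_\gamma(K)-W_\gamma(I)=\sum_r(\gamma_{i_r}-\gamma_{k_r})\ge\delta\big(\operatorname{wt}(K)-\operatorname{wt}(I)\big),\qquad W_e(I)=\sum_r(e_r-e_{i_r})\le\tfrac\delta2\operatorname{wt}(I),$$
and likewise for $J$. Averaging over $I$ and $J$ and using (2.1), we see that (2.2) is at least
$$z([k])-x([k])+\delta d^2/4-4\eta d.$$
This is nonnegative, because $4\eta d-\delta d^2/4\le\min(4\eta d,\,16\eta^2/\delta)$. ∎

### 2.2. Rigidity and fluctuations of the spectrum

Let $G$ be an $n\times m$ matrix of independent complex standard Gaussians (so $\mathbb E|G_{ij}|^2=1$). Let $s_1\ge\dots\ge s_n$ be its singular values, and put $\mu_i=s_i^2$ and $S=\sum_i\mu_i$. We may take $x_i=\mu_i/S$. The vector $x$ is independent of $S$, which is a sum of $nm$ independent standard exponentials. We obtain $y$ from an independent copy $G'$, and mark all other quantities derived from $G'$ with primes.

The following coordinates treat all ratios $m/n$ at once. Put
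$$n_*=n+\tfrac12,\qquad m_*=m+\tfrac12,\qquad q=\sqrt{n_*/m_*},\qquad w(t)=1+q^2+2qt.$$
Define $t_i$ and $\tau_i$ by $\mu_i=m_*w(t_i)$ and $nm\,x_i=m_*w(\tau_i)$. Then
$$\tau_i=t_i-Zx_i,\qquad\text{where }Z=\frac{S-nm}{2\sqrt{n_*m_*}}. \tag{2.3}$$
The unordered $t_i$ have joint law proportional to $\prod_{i<j}(t_i-t_j)^2\prod_i\omega(dt_i)$, where $\omega$ is the image of the Laguerre weight $\mu^{m-n}e^{-\mu}d\mu$. The orthonormal polynomials of $\omega$ satisfy
$$t\pi_j=a_{j+1}\pi_{j+1}+b_j\pi_j+a_j\pi_{j-1},\qquad a_j=\frac12\sqrt{\frac{j(j+m-n)}{n_*m_*}},\qquad b_j=\frac{j-n}{\sqrt{n_*m_*}}. \tag{2.4}$$

In these coordinates the Marchenko–Pastur law is $\nu(dt)=\sigma(dt)/w(t)$. For $r\in[0,1]$, define $\gamma(r)\in[-1,1]$ by $\nu([\gamma(r),1])=r$. Let $g(r)=\sqrt{m_*w(\gamma(r))}$ and $\langle r\rangle=\min(r,1-r)$, and write $\gamma_i=\gamma(i/n)$ and $g_i=g(i/n)$. The next two lemmas are proved in the appendix.

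**Lemma 2.4.** *For $0<r<1$ we have*
$$\langle r\rangle^2\le w(\gamma(r))\le4,\qquad\langle r\rangle\le|\gamma'(r)|\lesssim\langle r\rangle^{-1/3},\qquad|g'(r)|\lesssim\sqrt n\,\langle r\rangle^{-1/3}.$$

**Lemma 2.5.** *There is an absolute constant $C$ such that the following holds, with $Y=\max_i|s_i-g_i|$ and $L=\lceil C\log^2n\rceil$.*

1. *$\mathbb P[Y>C+v]\le4n\exp(-v^2/C)$ for all $v\ge0$.*
2. *With overwhelming probability, $\gamma_{i+L}\le t_i\le\gamma_{i-L}$ for all $L\le i\le n-L$.*

Call $G$ *rigid* if the inequalities in (2) hold and $Y,|Z|\le\log n$. By Lemma 2.5 and Bernstein's inequality, $G$ is rigid with overwhelming probability. From the definitions,
$$|t_i-\gamma_i|\le2Y/\sqrt n+Y^2/n. \tag{2.5}$$
Let $\bar x_i=\mathbb Ex_i=\mathbb E\mu_i/(nm)$. It follows that, uniformly in $i$,
$$n\bar x_i=w(\gamma_i)+O(n^{-1/3}),\qquad\text{and}\qquad nx_i=w(\gamma_i)+O(n^{-1/3})\ \text{ if $G$ is rigid}. \tag{2.6}$$

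Now let $h_i=\tau_i-\tau_i'$, so that
$$x_i-y_i=\kappa h_i,\qquad\text{where }\kappa=\frac{2\sqrt{n_*m_*}}{nm}\sim\frac2{\sqrt{nm}}.$$
Let $p_k=\bar x([k])$, and let $H_n$ be the piecewise linear function on $[0,1]$ with $H_n(p_k)=h([k])$. Thus $H_n(0)=H_n(1)=0$, and $x\prec y$ if and only if $H_n\le0$. Fix $\alpha=0.502$, and write $[f]_\alpha$ for the $\alpha$-Hölder seminorm. The next two results are proved in Section 5.

**Theorem 2.6.** *We have $H_n\overset d\to H$ in $C[0,1]$, and the random variables $[H_n]_\alpha$ are tight.*

**Lemma 2.7.** *Let $A=\lceil n^{0.99}\rceil$ and $\mathcal B=\{A+1,\dots,n-A\}$. With probability $1-o(1)$,*
$$nm\sum_{i\notin\mathcal B}\big(\sqrt{x_i}-\sqrt{y_i}\big)^2\le\frac1{\log n}. \tag{2.7}$$

### 2.3. The limiting functional

For $M>0$, let $\mathcal E_M(f)=\int_0^1\min(\hat f'^2,M^2)$.

**Lemma 2.8.** *Each $\mathcal E_M$ is continuous on $C[0,1]$. For every $R$, we have $\mathcal E_M\to\mathcal E$ uniformly on $\{f:[f]_\alpha\le R\}$ as $M\to\infty$. In particular, $\mathcal E$ is finite and continuous on this set.*

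*Proof.* If $f_j\to f$ uniformly, then $\hat f_j\to\hat f$ uniformly. By concavity, $\hat f_j'\to\hat f'$ almost everywhere, which gives the first claim.

If $[f]_\alpha\le R$, then $f(0)+Rp^\alpha$ and $f(1)+R(1-p)^\alpha$ are concave majorants of $f$. Comparing $\hat f'(p)$ with the slopes of the chords to the endpoints gives $|\hat f'(p)|\le R\langle p\rangle^{\alpha-1}$. This bound is square-integrable because $\alpha>1/2$. ∎

**Lemma 2.9.** *Almost surely, $0<\mathcal E(H)<\infty$. Also, $\mathcal E(H_n)\overset d\to\mathcal E(H)$.*

*Proof.* Theorem 2.6 implies that $[H]_\alpha<\infty$ almost surely. Finiteness and convergence then follow from Lemma 2.8.

For positivity, it suffices to show that $H$ takes a positive value. As in [JKM24], we look near the upper edge. Let $X_\vartheta$ be the value of (1.1) at $t=\cos\vartheta$. Its $k$-th integral is $\frac2\pi\int_0^\vartheta\sin k\varphi\,\sin\varphi\,d\varphi$, which has order $k\vartheta^3$ when $k\le1/\vartheta$. So $\operatorname{Var}X_\vartheta\gtrsim\vartheta^4$ for small $\vartheta$, and $\mathbb P[X_\vartheta\ge\vartheta^{9/4}]\to1/2$ as $\vartheta\to0$.

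Hence the event $\limsup_{j\to\infty}j^{5/2}X_{1/j}=\infty$ has probability at least $1/2$. Each individual term of (1.1) is $O(\vartheta^3)$, so this is a tail event, and it has probability one. ∎

### 2.4. Completing the proof

We use the formula of Vidal, Jonathan and Nielsen [VJN00]:
$$F_\infty=\max\Big\{\Big(\sum_i\sqrt{z_iy_i}\Big)^2:\ z\text{ a nonincreasing probability vector with }x\prec z\Big\}. \tag{2.8}$$
Square roots of vectors are taken entrywise. If $d=\|\sqrt z-\sqrt y\|_2$, then $1-(\sum_i\sqrt{z_iy_i})^2=d^2-d^4/4$.

*Proof of Theorem 1.1.* By Lemma 2.9, it suffices to show that $nm(1-F_b)-\mathcal E(H_n)\to0$ in probability for $b\in\{1,\infty\}$.

Fix $R$, and consider any deterministic sequence of outcomes for which $G,G'$ are rigid, (2.7) holds, and $[H_n]_\alpha\le R$. For large $R$ and $n$ these conditions hold with probability close to one, so it is enough to prove convergence along every such sequence. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $H_n\to f$ uniformly. Then $\mathcal E(H_n)\to\mathcal E(f)$. Since $F_1\le F_\infty$, it remains to prove that
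$$\limsup nm(1-F_1)\le\mathcal E(f)\le\liminf nm(1-F_\infty).$$

*The one-bit protocol.* Let $M_n$ be the least concave majorant of the restriction of $H_n$ to $[p_A,p_{n-A}]$. For $i\in\mathcal B$, let $u_i$ be its slope on $(p_{i-1},p_i)$. By (2.6), $p_A\to0$ and $p_{n-A}\to1$. Rescaling the interval to $[0,1]$ and applying Lemma 2.8 gives
$$\sum_{i\in\mathcal B}u_i^2\bar x_i\to\mathcal E(f). \tag{2.9}$$

By rigidity, Lemma 2.4, (2.3) and (2.6), for large $n$ we have, uniformly in $i\in\mathcal B$,
$$|\tau_i-\gamma_i|,\ |\tau_i'-\gamma_i|\le n^{-0.99},\qquad n^{-1.02}\lesssim\bar x_i\lesssim n^{-1},\qquad y_i/\bar x_i\to1.$$
Each $u_i$ is a weighted average of the ratios $h_j/\bar x_j$ with $j\in\mathcal B$. So $|u_i|\lesssim n^{0.03}$, and $|u_i\bar x_i|\lesssim n^{-0.97}$. Set $\eta=n^{-0.96}$ and $\delta=n^{-1.01}$. By Lemma 2.4, consecutive $\gamma_i$ in $\mathcal B$ differ by at least $\delta$.

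We now create the margin required by Lemma 2.3. Let $N=|\mathcal B|$ and $\ell=\lceil4\eta/\delta\rceil$, and define
$$\chi(j)=\min\big(4\eta,\ \tfrac\delta2(3\ell-j)_+\big),\qquad e_{A+j}=\chi(j)-\chi(N+1-j)\quad(1\le j\le N).$$
The sequence $e$ is nonincreasing, has steps of size at most $\delta/2$, and sums to zero. Its first $k$ terms sum to at least $4\eta\min(k,N-k,\ell)$. Also,
$$\sum_{i\in\mathcal B}e_i^2/\bar x_i\lesssim\ell\eta^2n^{1.02}=o(1). \tag{2.10}$$

For $i\in\mathcal B$, let $\tilde\tau_i=\tau_i'+u_i\bar x_i+e_i$. Then $|\tilde\tau_i-\gamma_i-e_i|\le\eta$. Moreover, for $k\in\mathcal B$,
$$\sum_{A<i\le k}(\tilde\tau_i-e_i-\tau_i)=M_n(p_k)-H_n(p_k)\ge0,$$
with equality at $k=n-A$. Sorting $\tilde\tau$ into nonincreasing order cannot decrease its partial sums, and cannot increase its sup-distance from the nonincreasing sequence $\gamma+e$. So Lemma 2.3 gives $(\tau_i)_{i\in\mathcal B}\trianglelefteq\tilde\tau$. Undoing the affine change of coordinates, we obtain $x\trianglelefteq z$, where
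$$z_i=y_i+\kappa(u_i\bar x_i+e_i)\quad(i\in\mathcal B),\qquad z_i=x_i\quad(i\notin\mathcal B).$$

Uniformly on $\mathcal B$ we have $z_i/y_i\to1$, so $z$ is a positive probability vector. By Fact 2.1, one bit suffices to produce the state with coefficients $\sqrt{z_i}$ in the Schmidt bases of $|\phi\rangle$. By (2.7), (2.9) and (2.10),
$$nm(1-F_1)\le nm\|\sqrt z-\sqrt y\|_2^2=(1+o(1))\sum_{i\in\mathcal B}\frac{(u_i\bar x_i+e_i)^2}{\bar x_i}+o(1)\to\mathcal E(f).$$

*The bound for arbitrary protocols.* Now let $z$ attain the maximum in (2.8), and let $d=\|\sqrt z-\sqrt y\|_2$. By the first part, $d=O(\kappa)$. Fix $M$, and let $v_i$ be the slope of $\hat H_n$ on $(p_{i-1},p_i)$, truncated to $[-M,M]$.

The sequence $v$ is nonincreasing, and $v_k\ne v_{k+1}$ only if $H_n(p_k)=\hat H_n(p_k)$. Summing by parts twice,
$$\sum_iv_ih_i=\sum_iv_i\big(\hat H_n(p_i)-\hat H_n(p_{i-1})\big)\ge\sum_iv_i^2\bar x_i=\mathcal E_M(H_n).$$
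By (2.6), we also have $\sum_iv_i^2y_i=\mathcal E_M(H_n)+o(1)$. Since $x\prec z$, the Cauchy–Schwarz inequality gives
$$\kappa\,\mathcal E_M(H_n)\le\sum_iv_i(x_i-y_i)\le\sum_iv_i(z_i-y_i)\le2d\sqrt{\mathcal E_M(H_n)+o(1)}+Md^2.$$
Dividing by $\kappa$ and letting $n\to\infty$ shows that $\liminf nm\,d^2\ge\mathcal E_M(f)$. Finally, let $M\to\infty$. ∎

## 3. Conversion without communication

In this section we prove Theorem 1.2. We first show that general local operations do little better than local unitaries. The first step of the proof, which introduces an auxiliary state, is standard (see [GC23]).

**Lemma 3.1.** *If $G'$ is rigid and $n$ is large, then $\|\sqrt x-\sqrt y\|_2^2\lesssim1-F_0$.*

*Proof.* Fidelity is linear in the protocol, so we may ignore shared randomness. Consider a pair of local channels with fidelity $F$, and dilate them to isometries. The resulting pure state $|\Psi\rangle$ has Schmidt vector $x$, padded with zeros. We have $F=|\langle\phi\otimes\xi|\Psi\rangle|^2$ for some state $|\xi\rangle$ of the two environments.

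Let $(c_j)$ be the Schmidt vector of $|\xi\rangle$, and let $z$ list the products $y_ic_j$ in decreasing order. Von Neumann's trace inequality gives $\sqrt F\le\sum_i\sqrt{x_iz_i}$, so
$$\sum_{i>n}z_i\le\|\sqrt x-\sqrt z\|_2^2\le2(1-F).$$
With ties broken suitably, $y_ic_j$ has position at least $ij$ in $z$. Therefore
$$\sum_{i>n}z_i\ge(1-c_1)\sum_{i>n/2}y_i\gtrsim1-c_1,$$
by (2.6) and Lemma 2.4. Since $z_i\ge c_1y_i$ for $i\le n$, we get $\|\sqrt z-\sqrt y\|_2^2\le2(1-c_1)\lesssim1-F$. The triangle inequality finishes the proof. ∎

**Lemma 3.2.** *We have $\mathbb E\|s-s'\|_2^2\gtrsim\log n$.*

*Proof.* Let $T_k$ be the Chebyshev polynomials of the first kind, so $T_k'=kU_{k-1}$. For $1\le k\le K=\lfloor n^{1/20}\rfloor$, let $\Delta_k=\sum_i\big(T_k(t_i)-T_k(t_i')\big)$. The variance formula for orthogonal polynomial ensembles and (2.4) give
$$\mathbb E\Delta_k^2=2\sum_{j<n\le l}\Big(\int T_k\pi_j\pi_l\,d\omega\Big)^2\ge2\sum_{j=n-k}^{n-1}\big(2^{k-1}a_{j+1}\cdots a_{j+k}\big)^2=(1+o(1))\frac k2.$$
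We have $|T_k(t)|\le\exp\big(k\sqrt{2(|t|-1)_+}\big)$. By (2.5), it follows that $|T_k(t_i)|\le\exp(O(n^{-1/5}(1+Y)))$, so $\mathbb E\Delta_k^4\lesssim n^4$. Hence non-rigid outcomes contribute $o(1)$ to $\mathbb E\Delta_k^2$.

Suppose that $G,G'$ are rigid. We can write $\Delta_k/k=\langle v^{(k)},s-s'\rangle$, where
$$v_i^{(k)}=\frac{T_k(t_i)-T_k(t_i')}{k(s_i-s_i')}=\frac{U_{k-1}(\gamma_i)\sqrt{w(\gamma_i)}+O(K^3n^{-1/3})}{\sqrt n}.$$
Here we used (2.5), the mean value theorem, and the bounds $|U_{k-1}(t)|\lesssim K$ and $|U_{k-1}'(t)|\lesssim K^3$ for $|t|\le1+K^{-2}$.

Since $w\,d\nu=d\sigma$, comparing sums with integrals gives $\langle v^{(k)},v^{(l)}\rangle=\mathbf 1_{k=l}+O(K^4n^{-1/3})$. The Gram matrix of these $K$ vectors therefore has norm $1+o(1)$, and so
$$\sum_{k\le K}\Delta_k^2/k^2\le2\|s-s'\|_2^2.$$
Taking expectations over the rigid outcomes proves the lemma. ∎

*Proof of Theorem 1.2.* By Mirsky's inequality, $\|s-s'\|_2$ is a $\sqrt2$-Lipschitz function of $(G,G')$ in the Frobenius norm. Its variance is thus $O(1)$, by the Gaussian Poincaré inequality. So Lemma 3.2 implies that $\|s-s'\|_2\gtrsim\sqrt{\log n}$ with probability $1-o(1)$. Also,
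$$\sqrt{nm}\,\|\sqrt x-\sqrt y\|_2\ge\|s-s'\|_2-\big|\sqrt S-\sqrt{nm}\big|-\big|\sqrt{S'}-\sqrt{nm}\big|,$$
and the last two terms are bounded in probability. Now apply Lemma 3.1. ∎

## 4. Exact conversion with extra dimensions

In this section we prove Theorem 1.3. Implicit constants may depend on $c$. We need the Tracy–Widom limits for the extreme eigenvalues, due to Johansson [Joh00] and to Borodin and Forrester [BF03].

**Theorem 4.1.** *If $m/n\to c\in(1,\infty)$, then each of $n^{2/3}(t_1-1)$ and $n^{2/3}(-1-t_n)$ converges in distribution to a positive multiple of a Tracy–Widom random variable.*

We also need to know how the limiting spectrum moves with $q$. Write $Q_q(r)=w(\gamma(r))$, where both $w$ and $\gamma$ depend on $q$.

**Lemma 4.2.** *The function $\Phi_q(r)=\partial_qQ_q(r)$ is jointly continuous on $(0,1)\times[0,1]$, and $\int_0^1\Phi_q=0$. For each $q\in(0,1)$ there is $\beta>0$ such that $\int_0^r\Phi_q\ge\beta\langle r\rangle$ for all $r$.*

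*Proof.* Let
$$\Theta(r)=\int_{\gamma(r)}^1\frac{2(q+t)}{w(t)}\,\nu(dt).$$
Differentiating $\nu([-1,1])=1$ and $\nu([\gamma(r),1])=r$ with respect to $q$ gives $\Theta(1)=0$ and $\partial_q\gamma=\Theta\gamma'$. Hence
$$\Phi_q=2(q+\gamma)+2q\,\Theta\gamma'=(Q_q\Theta)'.$$
By Lemma 2.4, $\Theta\gamma'=O(\langle r\rangle^{2/3})$ locally uniformly in $q$, which gives continuity up to $r=0$ and $r=1$.

The function $(q+t)/w(t)$ has derivative $(1-q^2)/w(t)^2>0$, so $\Theta$ is strictly concave. It vanishes at $0$ and $1$, and $Q_q\ge(1-q)^2$. The remaining claims follow. ∎

*Proof of Theorem 1.3.* Let $q'$ and $q$ be the parameters for $(n,m')$ and $(n,m)$. Then $\varepsilon=q-q'$ has order $(m'-m)/n$.

For (1), we combine rigidity, Lemma 2.4 and (2.3), using Theorem 4.1 for the first and last $L$ indices. With probability $1-o(1)$, uniformly in $i$,
$$nx_i=Q_{q'}(i/n)+O\big((L/n)^{2/3}\big),\qquad ny_i=Q_q(i/n)+O\big((L/n)^{2/3}\big).$$
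These errors are $o(\varepsilon)$. Let $\Phi$ and $\beta$ be given by Lemma 4.2 at the parameter $c^{-1/2}$. Then $n(y_i-x_i)=\varepsilon(\Phi(i/n)+o(1))$ uniformly. Summing from whichever end is closer to $k$,
$$ny([k])-nx([k])\ge(\beta-o(1))\,\varepsilon\min(k,n-k).$$

Fix a Lipschitz function $\tilde\Phi$ with $\|\tilde\Phi-\Phi\|_\infty\le\beta/20$. We apply Lemma 2.3 to $nx$ and $ny$, with reference sequence $Q_{q'}(i/n)$, with $e_i=\varepsilon\tilde\Phi(i/n)$, and with $\eta=\beta\varepsilon/10$. Since $c>1$, the density of $\nu$ is bounded, so we may take $\delta$ of order $1/n$. The steps of $e$ are $O(\varepsilon/n)=o(\delta)$, and all the hypotheses hold for large $n$. Thus $x\trianglelefteq y$, and Fact 2.1 applies.

For (2), conversion requires $x_1\le y_1$. By Theorem 4.1 and (2.3), the independent random variables
$$n^{2/3}\big(nx_1-(1+q')^2\big)\qquad\text{and}\qquad n^{2/3}\big(ny_1-(1+q)^2\big)$$
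converge in distribution to laws with unbounded support. Since $\varepsilon=O(n^{-2/3})$, we have $\liminf\mathbb P[x_1>y_1]>0$. ∎

## 5. Fluctuation estimates

In this section we prove Theorem 2.6 and Lemma 2.7. For Wigner matrices, limit theorems for partial sums of eigenvalues were obtained by Bao, Pan and Zhou [BPZ13]. Here we need Hölder regularity with exponent strictly above $1/2$, all the way to the edges.

The Gaussian Poincaré inequality falls just short of this. We gain a power by using the convexity of the logarithmic interaction on blocks of nearby eigenvalues, an idea familiar from work of Bourgade, Erdős and Yau [BEY14].

**Lemma 5.1.** *For every $i$, we have $\operatorname{Var}s_i\lesssim n^{-1/6}$. For every interval $B\subseteq[n]$, we have*
$$\mathbb E\,h(B)^2\lesssim(|B|/n)^{1/6}\,\bar x(B).$$

*Proof.* On the convex set $s_1>\dots>s_n>0$, the singular values have density proportional to $e^{-V}$, where
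$$V(s)=\sum_is_i^2-(2m-2n+1)\sum_i\log s_i-2\sum_{i<j}\big(\log(s_i-s_j)+\log(s_i+s_j)\big).$$
Every term is convex. The Brascamp–Lieb inequality [BL76] states that
$$\operatorname{Var}\varphi(s)\le\mathbb E\big\langle\nabla\varphi,(\nabla^2V)^{-1}\nabla\varphi\big\rangle$$
for smooth $\varphi$ of finite variance.

Choose an interval $B^+\supseteq B$ of size $K=\lceil\sqrt{n|B|}\,\rceil$, and let $D$ be the diameter of $\{s_i:i\in B^+\}$. For $v\in\mathbb R^n$ with average $\bar v$ over $B^+$,
$$\langle v,\nabla^2V\,v\rangle\ge2\|v\|_2^2+\frac{2K}{D^2}\sum_{i\in B^+}(v_i-\bar v)^2.$$
Since $\bar v^2\le\|v\|_2^2/K$, it follows that
$$\sum_{i\in B}v_i^2\le2|B|\bar v^2+2\sum_{i\in B^+}(v_i-\bar v)^2\le\frac{|B|+D^2}K\,\langle v,\nabla^2V\,v\rangle.$$
Lemma 2.4 gives $D\lesssim\sqrt n\,(K/n)^{2/3}+Y$. So if $\varphi$ depends only on $(s_i)_{i\in B}$, then by duality
$$\operatorname{Var}\varphi(s)\lesssim\mathbb E\Big[\big((|B|/n)^{1/6}+Y^2/\sqrt n\big)\|\nabla\varphi\|_2^2\Big]. \tag{5.1}$$
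Taking $B=\{i\}$ and $\varphi=s_i$ proves the first claim.

For a square matrix, $\mathbb E\mu_n=1/n$ [Ede88]. In general $G$ contains $\lfloor m/n\rfloor$ disjoint square blocks, and the least eigenvalue is superadditive, so
$$\bar x_n\ge1/(2n^3). \tag{5.2}$$
Now take $\varphi=\mu(B)$ in (5.1), so that $\|\nabla\varphi\|_2^2=4\mu(B)\le4S$. By Lemma 2.5(1) and (5.2), the event $Y>\log n$ contributes negligibly, and we get
$$\operatorname{Var}\mu(B)\lesssim(|B|/n)^{1/6}\,nm\,\bar x(B).$$
Conditioning on $S$ shows that $\operatorname{Var}\mu(B)\ge(nm)^2\operatorname{Var}x(B)$. Finally, $\mathbb E\,h(B)^2=2\kappa^{-2}\operatorname{Var}x(B)$. ∎

*Proof of Lemma 2.7.* Conditioning on $S$ gives $\operatorname{Var}s_i\ge nm\operatorname{Var}\sqrt{x_i}$. So the left side of (2.7) has expectation at most $2\sum_{i\notin\mathcal B}\operatorname{Var}s_i$.

Write $j=\min(i,n-i)$. For $j<2L$, we use Lemma 5.1. For $j\ge2L$, Lemmas 2.4 and 2.5 give $\mathbb E(s_i-g_i)^2\lesssim L^2n^{-1/3}j^{-2/3}$. The total is
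$$O\big(Ln^{-1/6}+L^2(A/n)^{1/3}\big)=o(1/\log n),$$
and Markov's inequality applies. ∎

To identify the limit of $H_n$, we use a central limit theorem for polynomial statistics. The following form is the theorem of Breuer and Duits [BD17] for orthogonal polynomial ensembles with varying weights. It applies because, by (2.4), $a_{n+j}\to1/2$ and $b_{n+j}\to0$ for every fixed integer $j$.

**Theorem 5.2.** *As $m\ge n\to\infty$, the random variables $\sum_iT_k(t_i)-\mathbb E\sum_iT_k(t_i)$, for $k\ge1$, converge in finite-dimensional distributions to independent centred Gaussians with variances $k/4$.*

*Proof of Theorem 2.6.* We first prove tightness. Let $B$ be an interval. If $|B|\ge n^{0.9}$, then (2.6) and Lemma 2.4 give $\bar x(B)\gtrsim(|B|/n)^3$. Otherwise, (5.2) gives $\bar x(B)\gtrsim(|B|/n)^{30}$. So Lemma 5.1 implies
$$\mathbb E\big(H_n(p)-H_n(\tilde p)\big)^2\lesssim|p-\tilde p|^{1+1/180}$$
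when $p,\tilde p$ are among the $p_k$. By linear interpolation, the same holds for all $p,\tilde p$.

The vector $x$ has a log-concave density on the ordered simplex, proportional to $\prod_ix_i^{m-n}\prod_{i<j}(x_i-x_j)^2$. The increments of $H_n$ are linear in $(x,y)$. By Borell's lemma, their $L^r$ norms are at most $O(r)$ times their $L^2$ norms, for all $r\ge2$. Since $\alpha<1/2+1/360$, Kolmogorov's continuity criterion gives $\mathbb E[H_n]_\alpha=O(1)$. This proves tightness of $[H_n]_\alpha$, and of $H_n$ in $C[0,1]$.

Now fix $k\ge2$. If $G$ is rigid, then $\max_i|t_i-\gamma_i|\le n^{-1/3}$, and telescoping gives $\sum_i|t_i-\gamma_i|\lesssim L$. Hence $\sum_i(t_i-\gamma_i)^2=o(1)$. Also, by (2.6),
$$\sum_iU_{k-1}(\gamma_i)\,x_i\to\int U_{k-1}\,d\sigma=0.$$
Since $Z$ and $Z'$ are bounded in probability, Taylor expansion and (2.3) give
$$\frac1k\sum_i\big(T_k(t_i)-T_k(t_i')\big)=\sum_iU_{k-1}(\gamma_i)\,h_i+o(1)$$
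in probability. By (2.6), $p_j=\sigma([\gamma_j,1])+o(1)$ uniformly in $j$. So by summation by parts and tightness, the right side equals $\Lambda_k(H_n)+o(1)$ in probability, where
$$\Lambda_k(f)=\int_{-1}^1f\big(\sigma([t,1])\big)\,U_{k-1}'(t)\,dt.$$

By Theorem 5.2, under any subsequential limit law the $\Lambda_k$ are independent centred Gaussians with variances $1/(2k)$. Integrating (1.1) by parts gives $\Lambda_k(H)=\zeta_k/\sqrt{2k}$. The polynomials $U_{k-1}'$ for $k\ge2$ span all polynomials, so these functionals determine a law on $C[0,1]$. The limit is therefore $H$. ∎

## Appendix A. Rigidity for every aspect ratio

Rigidity of Wishart spectra is well known under restrictions on $m/n$ (see for example [BEKYY14]). We need it uniformly in $m\ge n$, so we give a direct proof.

*Proof of Lemma 2.4.* Write $\gamma(r)=\cos\vartheta$, $w=w(\cos\vartheta)$ and $\rho=\sin\vartheta/\sqrt w$. Then
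$$\frac{dr}{d\vartheta}=\frac2\pi\rho^2,\qquad|\gamma'(r)|=\frac{\pi\sqrt w}{2\rho},\qquad|g'(r)|=\frac{\pi\sqrt{n_*}}{2\rho}.$$
Since $w=(q+\cos\vartheta)^2+\sin^2\vartheta\le4$, we have $\frac12\sin\vartheta\le\rho\le1$. Hence $\sqrt w\ge\sin\vartheta\ge\langle r\rangle$, which gives both lower bounds.

For the upper bounds we need $\langle r\rangle\lesssim\rho^3$. As a function of $\cos\vartheta$, $\rho^2$ is a concave function divided by a positive affine one, so it is unimodal. Its maximum is at $\vartheta_0=\arccos(-q)\ge\pi/2$. For $\vartheta\le\vartheta_0$ we get $r\le\rho^2\vartheta\lesssim\rho^3$, and for $\vartheta\ge\vartheta_0$ we get $1-r\le\rho^2(\pi-\vartheta)\lesssim\rho^3$. ∎

Let $\lambda_1>\dots>\lambda_n$ be the zeros of $\pi_n$.

**Lemma A.1.** *All the $\lambda_i$ lie in $[-1,1]$, and $\#\{i:\lambda_i>t\}=n\,\nu([t,\infty))+O(\log n)$ uniformly in $t$.*

*Proof.* Put $\mu=m_*w(t)=e^v$. Laguerre's differential equation says that $f=\mu^{(m-n)/2}e^{-\mu/2}\pi_n(t)$ satisfies
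$$\frac{d^2f}{dv^2}+n_*m_*(1-t^2)f=0.$$
Where $|t|>1$, the function $|f|$ is convex in $v$. It tends to zero as $v\to\infty$, and also as $v\to-\infty$ if $m>n$. (If $m=n$, then $t>-1$ for all $v$.) So there are no zeros with $|t|>1$.

On $|t|\le1-n^{-2}$, put $\Omega=\sqrt{n_*m_*(1-t^2)}$ and define a continuous Prüfer angle by $\tan\theta=\Omega f/f'$, with derivatives taken in $v$. Then
$$\theta'=\Omega+\frac{\Omega'}{2\Omega}\sin2\theta.$$
The zeros of $f$ are the crossings of $\pi\mathbb Z$ by $\theta$, all of which are upward. We have $\Omega\,dv/\pi=n_*\,\nu(dt)$, and $\log\Omega$ has total variation $O(\log n)$. So each subinterval $I$ of this range contains $n\,\nu(I)+O(\log n)$ zeros. The whole range has $\nu$-measure $1-O(1/n)$, so only $O(\log n)$ zeros lie outside it. ∎

**Lemma A.2.** *Let $\varphi=P_1/P_2$, where $P_1,P_2$ are real polynomials of degree at most $D$ and $P_2$ has no real zeros. If $1\le\varphi\le2$ on $\mathbb R$, then*
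$$\mathbb E\prod_i\varphi(t_i)\le2^D\prod_i\varphi(\lambda_i).$$

*Proof.* Consider the space of real polynomials of degree less than $n$, with the inner product of $L^2(\omega)$. By Andréief's identity, the left side is the determinant of the quadratic form $f\mapsto\int\varphi f^2\,d\omega$ on this space.

Replacing $\omega$ by its $n$-point Gauss quadrature preserves the inner product, and gives a second form whose eigenvalues are the $\varphi(\lambda_i)$. The two forms agree on the multiples of $P_2$, since there $\varphi f^2$ is a polynomial of degree at most $2n-2$. This subspace has codimension at most $D$. So by interlacing, the $(j+D)$-th largest eigenvalue of the first form is at most the $j$-th largest of the second. All the eigenvalues lie in $[1,2]$, and the result follows. ∎

*Proof of Lemma 2.5.* For (1) we follow Dette and Imhof [DI07]. By the bidiagonal model [DE02], $s$ is distributed as the singular values of an $n\times n$ bidiagonal matrix. Its diagonal entries are norms of standard complex Gaussian vectors of dimensions $m,\dots,m-n+1$, and its subdiagonal entries are such norms in dimensions $n-1,\dots,1$.

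Replace each entry by the square root of its dimension. The Gram matrix becomes the Laguerre Jacobi matrix, so the singular values become $\sqrt{m_*w(\lambda_i)}$. By Lemmas A.1 and 2.4, these are within $O(1)$ of $g_i$. Each entry has changed by a uniformly subgaussian amount, so Weyl's inequality and a union bound give (1).

For (2) we use Newman's rational approximation to a step function [New64]. Let $J=\lceil4\log_2n\rceil$ and
$$P(v)=\prod_{j=-2}^J(v+2^{-j})^J,\qquad\Psi(v)=\frac{P(v)^2}{P(v)^2+P(-v)^2}.$$
For $n^{-4}\le v\le4$, some $2^{-j}$ is within a factor of two of $v$, so $|P(-v)/P(v)|\le3^{-J}\le1/n$. For such $v$ we therefore have $\Psi(v)\ge1-n^{-2}$ and $\Psi(-v)\le n^{-2}$.

Apply Lemma A.2 to $\varphi(t)=1+\Psi(t-\gamma_k)$, for which $D=O(\log^2n)$. By (1) and (2.5), all $|t_i|\le2$ with overwhelming probability. So by Markov's inequality, with overwhelming probability, for every $k$,
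$$\#\{i:t_i\ge\gamma_k+n^{-4}\}\le\#\{i:\lambda_i>\gamma_k-n^{-4}\}+O(\log^2n).$$
By Lemma 2.4, consecutive $\gamma_k$ differ by more than $n^{-4}$. With Lemma A.1, this yields $\#\{i:t_i\ge\gamma_{k-1}\}\le k+O(\log^2n)$, which is the upper bound in (2). The lower bound follows in the same way from $\varphi(t)=1+\Psi(\gamma_k-t)$. ∎
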